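# A SHORT PROOF AND A CORRECTION OF THE CONVERGENCE THEOREM FOR A MINI-BATCH STOCHASTIC QUASI-NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jahn's stochastic quasi-Newton method takes $N$ steps on each mini-batch. Its main convergence theorem bounds the mean squared distance to the minimizer of a strongly convex average of smooth convex functions, under three conditions on the inner steps. We show that the theorem, as printed, is false for every $N\ge 2$. It becomes true under the same hypotheses if the step size bound is divided by $N$ and the noise term is multiplied by $N$. In both places a factor of order $N$ is necessary. The proof of the corrected theorem takes a few lines and uses neither co-coercivity, nor a covariance formula for mini-batches, nor convexity of the individual functions. The same computation, applied to a quadratic upper model of the objective function, gives Jahn's nonconvex descent theorem with its original hypotheses and constants.

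**Keywords.** Counterexamples; Mini-batch stochastic gradient methods; Quasi-Newton methods.

**2020 Mathematics Subject Classification.** 90C06, 90C15, 90C53.

## 1. Introduction

A mini-batch that has been drawn for a stochastic gradient step can be kept for further steps, and the gradients obtained along the way carry curvature information. Jahn [1] built a quasi-Newton method for large finite sums on this principle. His main result [1, Thm. 4.2] is a recursion for the mean squared distance to the minimizer in the strongly convex case. A second result [1, Thm. 4.3] estimates the expected change of the objective function without convexity.

Our purpose is to prove these results as simply as possible. The main result, however, cannot be proved with its printed constants, because it is false. Inequality (4.11) in [1] bounds the squared norm of a sum of $N$ vectors by the sum of their squared norms, and so loses a factor $N$. We give runs of the algorithm that satisfy the hypotheses and violate the conclusion. We prove the theorem with this factor restored in the step size bound and in the noise term, and we show that its order cannot be lowered in either place. No other hypothesis is added, and convexity of the individual functions is dropped. The nonconvex theorem is proved unchanged.

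The only earlier argument for this method that we know of is the one in [1]. It follows Garrigos and Gower [2, Thm. 6.11] and imports their variance transfer lemma [2, Lemma 6.7]. That lemma rests on expected smoothness of mini-batches, which in turn uses the descent inequality, co-coercivity of convex gradients, and the second moments of sampling without replacement. Our proof of the main theorem needs none of these. It uses one two-sided consequence of strong convexity: the left half produces the constant in the step size bound, and the right half produces the contraction.

The ingredients come from the analysis of the stochastic gradient method. Recursions with the noise measured at the minimizer were given by Bach and Moulines [3] and by Needell, Srebro, and Ward [4]. Our Lemma 4.1 adapts the computation of Gower et al. [5, Thm. 3.1] and Stich [6, Lemma 1] to more general directions. The second moment bound without convexity of the individual functions goes back to Nguyen et al. [7]; see also Gorbunov, Hanzely, and Richtárik [8]. For $N=1$ our argument reduces to a combination of these known ones, and we claim no simplification in that case.

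Conditions on the alignment and the length of a stochastic direction are also standard; see Bottou, Curtis, and Nocedal [9] and Demidovich et al. [10]. Our contribution consists of the counterexamples, the corrected statement, and the reduction of both theorems of [1] to one elementary inequality.

Section 2 fixes the notation, and Section 3 recalls the method. The proofs are in Section 4, and the counterexamples are in Section 5.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $|||\cdot|||$ for the spectral norm.

**Assumption 2.1.** The functions $f_1,\dots,f_p:\mathbb R^n\to\mathbb R$ are differentiable, and $f:=\frac1p\sum_{k=1}^p f_k$.

The problem is to minimize $f$ over $\mathbb R^n$. Fix $b\in\{1,\dots,p\}$. A *mini-batch* $B$ is a uniformly distributed subset of $\{1,\dots,p\}$ with $b$ elements, and $f_B:=\frac1b\sum_{k\in B}f_k$. Every index belongs to $B$ with probability $b/p$, so $E\nabla f_B(x)=\nabla f(x)$.

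The main theorem also needs the following assumption.

**Assumption 2.2.** Each $\nabla f_k$ is Lipschitz continuous with constant $L_k>0$, and $f$ is $\mu$-strongly convex for some $\mu>0$, that is,
$$f(y)\ge f(x)+\nabla f(x)^{\mathsf T}(y-x)+\frac\mu2\|y-x\|^2\quad\text{for all }x,y\in\mathbb R^n. \tag{2.1}$$

In this case let $\bar x$ be the minimizer of $f$, and put
$$L_{\max}:=\max_k L_k,\qquad \bar\sigma_b:=E\|\nabla f_B(\bar x)\|^2 .$$
Since $\nabla f(\bar x)=0$, the number $\bar\sigma_b$ is the variance of $\nabla f_B(\bar x)$. We call a number $L_b>0$ *admissible* if
$$E\|\nabla f_B(x)\|^2\le 4L_b\big(f(x)-f(\bar x)\big)+2\bar\sigma_b\quad\text{for all }x\in\mathbb R^n. \tag{2.2}$$
This is the property by which $L_b$ is specified in [1], where its existence is quoted from [2]. We shall prove that admissible numbers exist and that the convergence estimate holds for each of them.

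Finally, a function $h$ with an $M$-Lipschitz gradient satisfies the descent inequality
$$h(y)\le h(x)+\nabla h(x)^{\mathsf T}(y-x)+\frac M2\|y-x\|^2\quad\text{for all }x,y\in\mathbb R^n, \tag{2.3}$$
as one sees by integrating $\nabla h$ along the segment from $x$ to $y$. It is not used for the main theorem.

## 3. The Algorithm

We state the method of [1, Alg. 3.1] in matrix form. The symbol $\mathbf 1$ denotes the $(n,n)$ matrix of ones.

**Algorithm 3.1.** Choose $x^0\in\mathbb R^n$, $\alpha\in\mathbb R$, $i_{\max}\in\mathbb N$, step sizes $\gamma_i>0$, and step numbers $N_i\in\mathbb N$. For $i=0,\dots,i_{\max}-1$, do the following.

1. Draw a mini-batch $B_i$ independently of the earlier ones, and set $y^0:=x^i$.
2. For $j=0,\dots,N_i-1$, set
$$y^{j+1}:=y^j-\gamma_iH_j^{-1}\nabla f_{B_i}(y^j).$$
Here $H_0:=I$, and for $j\ge1$ the matrix $H_j=\operatorname{diag}(\lambda_1^j,\dots,\lambda_n^j)+\alpha\mathbf 1$ is determined by
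$$H_j(y^j-y^{j-1})=\nabla f_{B_i}(y^j)-\nabla f_{B_i}(y^{j-1}). \tag{3.1}$$
3. Set $x^{i+1}:=y^{N_i}$.

As in [1], we consider runs in which all $H_j$ are well defined and invertible. With
$$g^i:=\nabla f_{B_i}(x^i),\qquad u^i:=\sum_{j=0}^{N_i-1}H_j^{-1}\nabla f_{B_i}(y^j),$$
an outer iteration reads $x^{i+1}=x^i-\gamma_iu^i$. We write $E_i$ for the average over $B_i$ with $x^i$ held fixed, so that $E_ig^i=\nabla f(x^i)$. All expectations in this paper are finite sums.

**Remark 3.1.**

(a) The inner loop printed in [1] has $j_i$ steps, whereas the update of $x^{i+1}$ and the analysis there use $j_i+1$ steps. Our notation covers both readings. The choice $H_0=I$ expresses that the first inner step in [1] is a gradient step.

(b) Hypotheses on the inner steps are understood to hold for every outcome of the sampling and for each iteration that is carried out, that is, for $i<i_{\max}$.

## 4. Convergence Results

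### 4.1. A One-Step Inequality.

Both convergence theorems are instances of the following lemma.

**Lemma 4.1.** *Let $z\in\mathbb R^n$, and let $g,u$ be random vectors with finitely many values. Suppose that*
$$z^{\mathsf T}u\ge c\,z^{\mathsf T}g,\qquad \|u\|^2\le K\|g\|^2, \tag{4.1}$$
$$z^{\mathsf T}Eg\ge\Delta+\frac\nu2\|z\|^2,\qquad E\|g\|^2\le2\ell\Delta+s, \tag{4.2}$$
*where $c,K,\ell>0$ and $\nu,\Delta,s\ge0$. Then, for $0<\gamma\le c/(\ell K)$,*
$$E\|z-\gamma u\|^2\le(1-c\nu\gamma)\|z\|^2+K\gamma^2s .$$

*Proof.* Expanding the square and inserting (4.1) and then (4.2) gives
$$E\|z-\gamma u\|^2\le\|z\|^2-2c\gamma\Big(\Delta+\frac\nu2\|z\|^2\Big)+K\gamma^2(2\ell\Delta+s).$$
The coefficient of $\Delta$ is $2\gamma(\ell K\gamma-c)\le0$. □

### 4.2. Estimates for the Outer Loop.

We now prove the corrected form of [1, Thm. 4.2].

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) Admissible numbers exist; $L_{\max}^2/\mu$ is one.*

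*(b) Let $L_b$ be any admissible number. Suppose that there are $c,d,m>0$ such that every outer iteration of Algorithm 3.1 satisfies*
$$(x^i-\bar x)^{\mathsf T}u^i\ge c\,(x^i-\bar x)^{\mathsf T}g^i, \tag{4.3}$$
$$\sum_{j=0}^{N_i-1}\|\nabla f_{B_i}(y^j)\|^2\le d\,\|g^i\|^2, \tag{4.4}$$
$$|||H_j^{-1}|||^2\le m\quad\text{for }j=0,\dots,N_i-1, \tag{4.5}$$
*and that*
$$0<\gamma_i\le\frac{c}{2L_bN_imd}.$$
*Then, for all $i\in\{0,\dots,i_{\max}-1\}$,*
$$E\|x^{i+1}-\bar x\|^2\le(1-c\mu\gamma_i)\,E\|x^i-\bar x\|^2+2N_imd\,\gamma_i^2\bar\sigma_b. \tag{4.6}$$

*Proof.* For $x\in\mathbb R^n$ put $z:=x-\bar x$ and $\Delta:=f(x)-f(\bar x)$. Inequality (2.1), applied to $x$ and $\bar x$ in both orders, gives
$$\frac\mu2\|z\|^2\ \le\ \Delta\ \le\ z^{\mathsf T}\nabla f(x)-\frac\mu2\|z\|^2. \tag{4.7}$$

(a) Lipschitz continuity gives $\|\nabla f_B(x)\|\le L_{\max}\|z\|+\|\nabla f_B(\bar x)\|$. By the left half of (4.7),
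$$E\|\nabla f_B(x)\|^2\le2L_{\max}^2\|z\|^2+2\bar\sigma_b\le\frac{4L_{\max}^2}{\mu}\Delta+2\bar\sigma_b .$$

(b) Fix $x=x^i$. By the Cauchy–Schwarz inequality, (4.5), and (4.4),
$$\|u^i\|^2\le N_i\sum_{j=0}^{N_i-1}\|H_j^{-1}\nabla f_{B_i}(y^j)\|^2\le N_imd\,\|g^i\|^2. \tag{4.8}$$
Together with (4.3), this is (4.1) with $K=N_imd$. The right half of (4.7) and (2.2) are (4.2) for $E_i$, with $\nu=\mu$, $\ell=2L_b$, and $s=2\bar\sigma_b$. Apply Lemma 4.1 and average over $x^i$. □

**Remark 4.1.** (comparison with the printed theorem)

(a) Conditions (4.3)–(4.5) are conditions (4.5)–(4.7) of [1]. Under these conditions, and with all $f_k$ convex, [1, Thm. 4.2] asserts that
$$0<\gamma_i\le\frac c{2L_bmd} \tag{4.9}$$
implies
$$E\|x^{i+1}-\bar x\|^2\le(1-c\mu\gamma_i)\,E\|x^i-\bar x\|^2+2md\,\gamma_i^2\bar\sigma_b. \tag{4.10}$$
For $N_i=1$ this is contained in Theorem 4.1. For each $N_i\ge2$ it is refuted in Section 5.

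(b) If $d$ satisfies (4.4), then so does $d\max_iN_i$. With this larger choice of $d$, the printed statement holds word for word.

(c) Conditions (4.4) and (4.5) enter only through (4.8). Hence $N_imd$ may be replaced throughout Theorem 4.1 by any constant $K>0$ with $\|u^i\|^2\le K\|g^i\|^2$. In particular, the printed constants are valid whenever the bound $\|u^i\|^2\le md\|g^i\|^2$ claimed in [1, (4.11)] does hold.

The proof of the main theorem is now complete. Since part (b) covers every admissible number, the crude value in part (a) does not restrict the step sizes. For convex $f_k$ one may use the explicit value of Gower et al. [5, Prop. 3.8]. We include its standard verification, which also supplies the constants in Examples 5.1 and 5.2.

**Remark 4.2.** (an explicit constant for convex $f_k$) In addition to Assumptions 2.1 and 2.2, let all $f_k$ be convex, and let $\nabla f$ be $L$-Lipschitz. Choose $\theta\in[0,1]$ with $\theta+(1-\theta)/p=1/b$. Then $L_b:=\theta L_{\max}+(1-\theta)L$ is admissible.

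Indeed, let $h$ be convex with an $M$-Lipschitz gradient. The function $\varphi(y):=h(y)-h(\bar x)-\nabla h(\bar x)^{\mathsf T}(y-\bar x)$ is nonnegative. Inequality (2.3) for $\varphi$, with $y=x-\nabla\varphi(x)/M$, therefore gives $\|\nabla\varphi(x)\|^2\le2M\varphi(x)$. Apply this to each $f_k$ and to $f$. With $a_k:=\nabla f_k(x)-\nabla f_k(\bar x)$ and $\nabla f(\bar x)=0$, we obtain
$$E\Big\|\frac1b\sum_{k\in B}a_k\Big\|^2=\frac\theta p\sum_{k=1}^p\|a_k\|^2+(1-\theta)\Big\|\frac1p\sum_{k=1}^pa_k\Big\|^2\le2L_b\big(f(x)-f(\bar x)\big).$$
The equality holds because, on both sides, the coefficients of the products $a_k^{\mathsf T}a_l$ sum to $1$, equal $1/(bp)$ for $k=l$, and have a common value for $k\ne l$. Now (2.2) follows from $\|v+w\|^2\le2\|v\|^2+2\|w\|^2$.

The rate $O(1/i)$ of [1, Cor. 4.2] carries over in the following form, by the induction of [9, Thm. 4.7]. The condition $c\mu\rho\le\tau$ is not stated in [1]. It makes the contraction factor nonnegative, which the induction there also requires.

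**Corollary 4.1.** *Let the hypotheses of Theorem 4.1(b) hold with $N_i\le N$ and $\gamma_i=\rho/(\tau+i)$, where $1<c\mu\rho\le\tau$. Then, for $0\le i\le i_{\max}$,*
$$E\|x^i-\bar x\|^2\le\frac\psi{\tau+i},\qquad\text{where }\ \psi:=\max\Big\{\frac{2Nmd\rho^2\bar\sigma_b}{c\mu\rho-1},\ \tau\|x^0-\bar x\|^2\Big\}.$$

*Proof.* The case $i=0$ holds by the choice of $\psi$. If the bound holds for $i$, then (4.6) gives, with $t:=\tau+i$,
$$E\|x^{i+1}-\bar x\|^2\le\Big(1-\frac{c\mu\rho}t\Big)\frac\psi t+\frac{(c\mu\rho-1)\psi}{t^2}=\frac{t-1}{t^2}\,\psi\le\frac\psi{t+1}.\qquad\square$$

The next result is [1, Thm. 4.3] with its original hypotheses and constants. To obtain it from Lemma 4.1, we let the minimizer of the quadratic upper model in (2.3) take the place of $\bar x$.

**Theorem 4.2.** *Let Assumption 2.1 hold, and let $\nabla f$ be Lipschitz continuous with constant $L>0$. Suppose that there are $c,d,\sigma>0$ such that every outer iteration of Algorithm 3.1 satisfies*
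$$\nabla f(x^i)^{\mathsf T}u^i\ge c\,\nabla f(x^i)^{\mathsf T}g^i,\qquad\|u^i\|^2\le d\|g^i\|^2,\qquad E_i\|g^i-\nabla f(x^i)\|^2\le\frac{\sigma^2}b,$$
*and that $0<\gamma_i\le c/(Ld)$. Then, for all $i\in\{0,\dots,i_{\max}-1\}$,*
$$E_if(x^{i+1})\le f(x^i)-\frac c2\gamma_i\|\nabla f(x^i)\|^2+\frac{Ld}{2b}\gamma_i^2\sigma^2 .$$

*Proof.* Fix $x^i$ and put $z:=\nabla f(x^i)/L$. Inequality (2.3) reads
$$f(x^{i+1})\le f(x^i)+\frac L2\big(\|z-\gamma_iu^i\|^2-\|z\|^2\big).$$
We have $E_ig^i=Lz$, and hence $E_i\|g^i\|^2\le L^2\|z\|^2+\sigma^2/b$. Thus Lemma 4.1 applies with $K=d$, $\nu=\ell=L$, $\Delta=\frac L2\|z\|^2$, and $s=\sigma^2/b$. It bounds the expectation of the term in parentheses by $-cL\gamma_i\|z\|^2+d\gamma_i^2\sigma^2/b$, which gives the assertion. □

## 5. Counterexamples

The examples are exact runs of Algorithm 3.1 with $\alpha=0$, $b=1$, $N_i=N$, and $\gamma_i=\gamma$. In each of them all $f_k$ are convex, and Assumptions 2.1 and 2.2 hold with $\mu=1$. The first example shows that the noise term must grow with $N$.

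**Example 5.1.** Let $n=1$, $p=2$, and
$$f_1(x):=\tfrac12(x+1)^2,\qquad f_2(x):=\tfrac12(x-1)^2 .$$
Then $\bar x=0$ and $\bar\sigma_b=1$, and $L_b=1$ is admissible. Let $0<\gamma<1$ and $x^0\in(-1,1)$.

If $a\in\{-1,1\}$ minimizes the sampled function, then (3.1) gives $H_j=1$, and $y^j-a=(1-\gamma)^j(x^i-a)$. The iterates stay in $(-1,1)$, so no step vanishes and the run is well defined. Conditions (4.3)–(4.5) hold with equality in every iteration for
$$c=\sum_{j=0}^{N-1}(1-\gamma)^j,\qquad d=\sum_{j=0}^{N-1}(1-\gamma)^{2j},\qquad m=1 .$$
For $x^0=0$ we get $x^1=\pm c\gamma$, so (4.10) asserts that $c^2\gamma^2\le2d\gamma^2$.

Take $N=3$ and $\gamma=\frac12$. Then $c=\frac74$ and $d=\frac{21}{16}$, and (4.9) holds because $c/(2d)=\frac23$. But (4.10) reads
$$\frac{49}{64}\le\frac{42}{64},$$
which is false. By continuity it also fails for all $x^0$ near $0$.

For general $N$, both $c$ and $d$ tend to $N$ as $\gamma\to0$. So for every $N\ge3$ and every admissible $L_b$, all sufficiently small step sizes satisfy (4.9) and violate (4.10). Moreover, a noise term $\kappa\,md\gamma^2\bar\sigma_b$ can be valid for all small $\gamma$ only if $\kappa\ge N$. The coefficient $2N$ in (4.6) is therefore optimal up to a factor $2$.

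A small modification settles the case $N=2$.

**Example 5.2.** Let $N=2$ and $i_{\max}=1$. Keep $f_2$, and replace $f_1$ by a function with
$$f_1'(x)=x+1+\min\{\max\{13x,0\},\,6\gamma\}.$$
Again $\bar x=0$ and $\bar\sigma_b=1$. By Remark 4.2, $L_b=14$ is admissible for every $\gamma$. Let $x^0:=\frac32\gamma$ with $0<\gamma\le\frac1{195}$.

If $f_1$ is sampled, then $g^0=1+\frac{15}2\gamma$ and $y^1=\frac12\gamma-\frac{15}2\gamma^2$. Both $y^0$ and $y^1$ lie in $[\frac6{13}\gamma,\infty)$, where $f_1'$ has slope $1$. If $f_2$ is sampled, then $g^0=-1+\frac32\gamma$. In both cases $H_1=1$, so (4.3)–(4.5) hold with
$$c=2-\gamma,\qquad d=1+(1-\gamma)^2,\qquad m=1,$$
and (4.9) holds for small $\gamma$.

We have $x^1=x^0-c\gamma g^0$, $Eg^0=\frac92\gamma$, $E|g^0|^2=1+6\gamma+O(\gamma^2)$, and $2d=c^2+\gamma^2$. The left side of (4.10) minus its right side is therefore
$$c\gamma x^0\big(x^0-2Eg^0\big)+c^2\gamma^2\big(E|g^0|^2-1\big)-\gamma^4=\Big(-\frac{45}2+24\Big)\gamma^3+O(\gamma^4).$$
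This is positive for small $\gamma$.

It is not enough to enlarge the noise term and keep the step size bound (4.9). In the last example there is no noise, and yet the distance to the minimizer increases.

**Example 5.3.** Let $n=2$, $p=1$, $i_{\max}=1$, $\Lambda:=\operatorname{diag}(1,32)$, $w:=(6,32)^{\mathsf T}$, and
$$f(x):=\tfrac12x^{\mathsf T}\Lambda x+\tfrac12\big(\max\{69-w^{\mathsf T}x,\,0\}\big)^2 .$$
The gradient vanishes at $\bar x=(6,1)^{\mathsf T}$, and $\bar\sigma_b=0$. On the half-plane $P:=\{x: w^{\mathsf T}x\ge69\}$ we have $\nabla f(x)=\Lambda x$. Fix any admissible $L_b$, and choose
$$x^0:=(4,4)^{\mathsf T}\in P,\qquad\gamma:=1-2^{-1/(N-1)}\le\frac{\ln2}{N-1},$$
with $N$ so large that $\gamma\le7/2060$.

The first step gives $y^1=(4-4\gamma,\,4-128\gamma)^{\mathsf T}$. For $1\le j\le N$, the points $(1-\gamma)^{j-1}y^1$ lie in $P$, because their scalar product with $w$ is at least $\frac12w^{\mathsf T}y^1=76-2060\gamma\ge69$. By induction, every step has nonzero components, (3.1) gives $H_j=\Lambda$ for $1\le j<N$, and $y^j=(1-\gamma)^{j-1}y^1$ for $1\le j\le N$. Hence
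$$x^1=\tfrac12y^1=(2-2\gamma,\ 2-64\gamma)^{\mathsf T}.$$

The gradient norms decrease along the inner loop, so (4.4) and (4.5) hold with $d=N$ and $m=1$. For $z:=x^0-\bar x=(-2,3)^{\mathsf T}$ we have
$$z^{\mathsf T}g^0=376,\qquad\gamma\,z^{\mathsf T}u^0=z^{\mathsf T}(x^0-x^1)=2+188\gamma .$$
Thus (4.3) holds with $c:=1/(188\gamma)$.

Now let $(\kappa_N)$ be any positive sequence with $\kappa_N/N\to0$. The step size condition
$$\gamma\le\frac{c}{2L_b\kappa_Nmd}$$
is equivalent to $376L_b\kappa_NN\gamma^2\le1$, and so it holds for all large $N$. The case $\kappa_N=1$ is (4.9). Nevertheless,
$$\|x^1-\bar x\|^2\ge(4+2\gamma)^2>13=\|x^0-\bar x\|^2 .$$
The factor $N$ in the step size bound of Theorem 4.1 therefore cannot be replaced by one of smaller order, whatever multiple of $\bar\sigma_b$ is allowed in (4.6).

## Conclusion

Both outer-loop theorems of [1] reduce to the expansion of one square. In the nonconvex case this gives the published statement. In the strongly convex case it gives the published statement with $md$ replaced by $N_imd$, and the individual functions need not be convex. The examples show that a change of this order is necessary in both the noise term and the step size bound. As in [1], the conditions on the inner steps remain hypotheses, which have to be checked for the problem at hand.

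## References

[1] J. Jahn, A new mini-batch stochastic quasi-Newton method for deep learning, J. Appl. Numer. Optim. 8 (2026), 157–179.

[2] G. Garrigos and R.M. Gower, Handbook of convergence theorems for (stochastic) gradient methods, arXiv:2301.11235v2 (2023). Results are numbered as cited in [1].

[3] F. Bach and E. Moulines, Non-asymptotic analysis of stochastic approximation algorithms for machine learning, In: Advances in Neural Information Processing Systems 24, pp. 451–459, 2011.

[4] D. Needell, N. Srebro, and R. Ward, Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm, Math. Program. 155 (2016), 549–573.

[5] R.M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin, and P. Richtárik, SGD: General analysis and improved rates, In: Proceedings of the 36th International Conference on Machine Learning, PMLR 97, pp. 5200–5209, 2019.

[6] S.U. Stich, Unified optimal analysis of the (stochastic) gradient method, arXiv:1907.04232 (2019).

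[7] L. Nguyen, P.H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg, and M. Takáč, SGD and Hogwild! Convergence without the bounded gradients assumption, In: Proceedings of the 35th International Conference on Machine Learning, PMLR 80, pp. 3750–3758, 2018.

[8] E. Gorbunov, F. Hanzely, and P. Richtárik, A unified theory of SGD: Variance reduction, sampling, quantization and coordinate descent, arXiv:1905.11261 (2019).

[9] L. Bottou, F.E. Curtis, and J. Nocedal, Optimization methods for large-scale machine learning, SIAM Rev. 60 (2018), 223–311.

[10] Y. Demidovich, G. Malinovsky, I. Sokolov, and P. Richtárik, A guide through the zoo of biased SGD, arXiv:2305.16296 (2023).
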